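# Learning the Difference DAG Between Nested Structural Equation Models Can Require Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference DAG of two linear structural equation models (SEMs) records which direct effects change between two conditions. We study Gaussian pairs on $p$ nodes in which the first SEM arises from the second by deleting at most $s$ edges. We assume that each node keeps its noise variance and that the covariance eigenvalues are bounded above and below. We also assume that each deleted edge shifts its precision matrix entry by at least $\varepsilon$ in every marginal containing its endpoints. We show that the difference DAG is then identifiable, and that $p\,(c/\varepsilon)^{2^{s+1}}$ samples suffice to learn it.

Our main result is that this doubly exponential growth is unavoidable. For all sufficiently small $\varepsilon$ and $90\le s\le p$, every method needs $(1/\varepsilon)^{2^{s/90-5}}$ samples in the worst case. This holds even if the DAGs have bounded degree, every edge weight has magnitude at least $\varepsilon$, each node has at most two changed parents, and the first distribution is known exactly. Two changed parents are necessary for this behavior: with one, $p\,(cs/\varepsilon)^{4s+4}$ samples suffice.

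## 1 Introduction and Related Work

Many studies compare a causal system under two conditions, for example a gene network before and after some interactions are disabled. The object of interest is then the directed acyclic graph (DAG) of changed edges. One hopes that this *difference DAG* can be learned from few samples whenever the changes are few and each is clearly visible.

Ghoshal, Bello and Honorio [5] made this hope quantitative. They assume that every changed edge alters certain partial correlations by a margin of order $\varepsilon$. For SEMs with shared noise variances, they state that the difference DAG can be recovered as soon as differences of precision matrices can be estimated to accuracy $\varepsilon$. With an incoherence condition, this gives $O(d^2\varepsilon^{-2}\log p)$ samples, where $d\le p^2$ counts the nonzero entries of those differences. They also prove a lower bound of $\Omega(d'\log(p/d'))$, where $d'$ is the in-degree of the difference DAG. We know of no stronger published lower bound for this problem.

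Exact recovery needs a further hypothesis. Take an edge $1\to2$ whose weight changes from $-r$ to $r$, with noise variances $1$ and $1-r^2$. The change is clearly visible, but both distributions are symmetric in the two variables, so the direction is not identifiable. Wang et al. [11] exclude such cases by assuming orientation faithfulness in addition to adjacency faithfulness. Malik et al. [6] impose conditions on the topological layers of the difference. Bystrova and Devijver [1] assume faithfulness to a separation criterion and recover a partially directed graph.

We instead consider the simplest kind of structural change: some edges are deleted, and nothing else changes. We call such a pair *nested*. Nesting restores identifiability without any orientation assumption, so it is a natural setting in which to expect a polynomial guarantee. We show that no such guarantee exists.

**Our contributions.** All results concern nested Gaussian pairs with shared noise variances whose changed edges are visible in every marginal (Assumption 1). The sample bounds also assume bounded covariance eigenvalues.

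1. The difference DAG is identifiable. A modification of the elimination procedure of [5] orients it from the true covariances (Theorem 1).
2. With $s$ changed edges, $p\,(c/\varepsilon)^{2^{s+1}}$ samples suffice. If $d'=1$, then $p\,(cs/\varepsilon)^{4s+4}$ suffice (Theorem 2).
3. For $d'\ge2$, small $\varepsilon$ and $90\le s\le p$, every method needs $(1/\varepsilon)^{2^{s/90-5}}$ samples (Theorem 3). The hard instances are sparse, have no weight below $\varepsilon$, and satisfy the margin assumption of [5].

The loss of one square root per step, and its attainment by repeated squaring, are known from Sturm's error bounds for linear matrix inequalities [8]. Tanigawa [9] studies the number of such steps for matrix completion. Our stability proof also draws on the description of triangular transport as a lexicographic optimum [2], and our construction uses Gaussian arc reversal [7]. The new step is to realize repeated squaring with two causal orders, each of which explains the change by deletions of strong edges alone.

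## 2 Notation and Problem Statement

A *pair* consists of two SEMs on $[p]=\{1,\dots,p\}$,
$$X=B^{(\kappa)}X+Z,\qquad Z\sim\mathcal N(0,D),\qquad \kappa\in\{1,2\}.$$
The positive diagonal matrix $D$ is common to both, but its entries may differ from node to node. There is an unknown order $\prec$ such that $B^{(\kappa)}_{ij}\ne0$ only if $j\prec i$. The difference DAG $\Delta$ contains $j\to i$ when $B^{(1)}_{ij}\ne B^{(2)}_{ij}$. The pair is *nested* if $B^{(1)}_{ij}\in\{0,B^{(2)}_{ij}\}$ for all $i,j$.

Let $\Sigma^{(\kappa)}$ and $\Omega^{(\kappa)}$ be the covariance and precision matrices. For $S\subseteq[p]$, put
$$\Omega^{(\kappa,S)}=(\Sigma^{(\kappa)}_{SS})^{-1},\qquad \Delta_\Omega^S=\Omega^{(2,S)}-\Omega^{(1,S)},\qquad \Delta_\Omega=\Delta_\Omega^{[p]}.$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1.** For every edge $j\to i$ of $\Delta$ and every $S\ni i,j$, we have $|(\Delta_\Omega^S)_{ij}|\ge\varepsilon$.

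For $s\ge1$, $0<\varepsilon\le1$ and $M\ge1$, let $\mathcal P=\mathcal P(p,s,d',\varepsilon,M)$ be the class of nested pairs that satisfy Assumption 1 and the following two conditions:

- $\Delta$ has at most $s$ edges and in-degree at most $d'$;
- all eigenvalues of $\Sigma^{(1)}$ and $\Sigma^{(2)}$ lie in $[1/M,M]$.

**Problem 1.** Recover $\Delta$ from $n_1$ and $n_2$ independent samples of the two SEMs of an unknown pair in $\mathcal P$.

Let $n^*$ be the least $n_1=n_2$ at which some estimator errs with probability at most $1/3$ throughout $\mathcal P$.

## 3 Results

We begin with the population setting. Define
$$C=D^{-1/2}(I-B^{(1)}),\quad N=D^{-1/2}(B^{(1)}-B^{(2)}),\quad K=C^{-1}N,\quad T=I+K.$$
In the order $\prec$, the matrix $C$ is lower triangular, and $N$ and $K$ are strictly lower triangular. We have
$$\Omega^{(1)}=C^\top C,\qquad \Omega^{(2)}=(C+N)^\top(C+N)=T^\top\Omega^{(1)}T,\qquad \Sigma^{(1)}=T\Sigma^{(2)}T^\top. \tag{1}$$
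Nesting means that $C_{ij}N_{ij}=0$ for all $i,j$. It implies
$$(\Omega^{(1)}K)_{jj}=0,\qquad (\Delta_\Omega)_{jj}=\|Ne_j\|^2. \tag{2}$$
An initial segment of the order is itself an SEM. Hence
$$(\Delta_\Omega^S)_{ij}=C_{ii}N_{ij}\qquad\text{for } j\prec i \text{ and } S=\{l:l\preceq i\}. \tag{3}$$
Under Assumption 1, it follows that $i$ and $j$ are adjacent in $\Delta$ exactly when $(\Delta^S_\Omega)_{ij}\neq0$ for all $S\ni i,j$. The next lemma shows that $T$ determines the directions. All proofs are in Appendix A.

**Lemma 1.** *Consider a pair whose covariance eigenvalues lie in $[1/M,M]$. Let $T'$ be unit lower triangular in some order $\prec'$. If $j\prec i$ and $i\prec' j$, then some $S\ni i,j$ satisfies $|(\Delta_\Omega^S)_{ij}|\le c\,\|T-T'\|$, where $c$ depends only on $M$.*

The procedure of [5] repeatedly removes nodes $k$ with $(\Delta^S_\Omega)_{kk}=0$. After marginalization, this entry can vanish by cancellation. Algorithm 1 replaces it by a score that always remains a squared norm.

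**Algorithm 1.** Input: $\Sigma^{(1)},\Sigma^{(2)}$.

1. Set $S=[p]$ and $\omega_j=(\Delta_\Omega)_{jj}$ for all $j$. Start with an empty list.
2. While $S\neq\emptyset$:
   - choose $k\in S$ with $\omega_k=0$ and put it at the front of the list;
   - for each $j\in S\setminus\{k\}$, subtract $(\Delta^S_\Omega)_{kj}^2/\Omega^{(1,S)}_{kk}$ from $\omega_j$;
   - remove $k$ from $S$.
3. Join $i$ and $j$ if $(\Delta^S_\Omega)_{ij}\ne0$ for all $S\ni i,j$. Direct each edge along the list.

**Theorem 1.** *For every nested pair that satisfies Assumption 1 with some $\varepsilon>0$, Algorithm 1 returns $\Delta$.*

**Computational complexity.** Steps 1 and 2 take $O(p^3)$ arithmetic operations. Step 3 searches over subsets, as do the pruning steps of [5, 11].

### 3.1 Finite-Sample Guarantees

To pass to finite samples, we bound the dependence of $T$ on the precision matrices. Primes denote the objects of a second pair.

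**Lemma 2.** *Let two pairs in $\mathcal P$ satisfy $\|\Omega^{(\kappa)}-\Omega'^{(\kappa)}\|\le\zeta$ for $\kappa=1,2$.*

*(a) If $\zeta<\varepsilon^2/(2M)$, then $\|T-T'\|\le c\,\zeta^{2^{-s}}$, where $c$ depends only on $M$.*

*(b) If $d'=1$, and $t_0\ge1$ satisfies $28M\zeta t_0^2(2Mt_0)^{2s}\le3$, then $\|T-T'\|\le 2M(s+1)/t_0$.*

**Theorem 2.** *There is a constant $c$, depending only on $M$, such that the following holds. Let $n=\min(n_1,n_2)$ and $\ell=p+\log(1/\delta)$. Throughout $\mathcal P$, with probability at least $1-\delta$, one can recover*

*(a) the skeleton of $\Delta$, if $n\ge(c/\varepsilon)^2\,\ell$;*

*(b) $\Delta$, if $n\ge(c/\varepsilon)^{2^{s+1}}\ell$;*

*(c) $\Delta$, if $d'=1$ and $n\ge(cs/\varepsilon)^{4s+4}\,\ell$.*

The estimator searches $\mathcal P$ for a pair that fits the data. We make no claim about its running time.

### 3.2 Fundamental Limits

Our main theorem shows that the form of the bound in Theorem 2(b) is correct.

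**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, let $h\ge1$ be an integer, and let $p,s\ge90h$. Then $\mathcal P(p,s,2,\varepsilon,2)$ contains two pairs with these properties.*

*(a) All four DAGs have degree bounded by an absolute constant, and all their edge weights have magnitude in $[\varepsilon,1]$. All four covariance matrices are within $O(\varepsilon^{1/12})$ of $I$ in operator norm.*

*(b) In each pair, the partial correlation of the endpoints of any changed edge, given any set of other nodes, changes by at least $2\varepsilon$.*

*(c) The two difference DAGs differ by the reversal of one edge.*

*(d) The first SEMs of the two pairs have the same distribution. The Kullback–Leibler divergence between the second SEMs is at most $\varepsilon^{2^{h-4}}/18$.*

*Consequently, if $n_2\le(1/\varepsilon)^{2^{h-4}}$, then every estimator errs with probability at least $5/12$ on one of the two pairs, whatever the value of $n_1$.*

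*Proof sketch.* We start with a sign change on an edge between $u$ and $v$, which can point either way. Auxiliary nodes turn it into a deletion in both directions, but leave a violation of (2). A further sign change of size $\phi$ can cancel a violation proportional to $\phi$, and it creates a new one of order $\phi^2$. After $h$ rounds the remaining violation is doubly exponentially small, and we discard it. Finally, exact identities route all other changes through new nodes. This makes both pairs nested and all edges strong, without increasing the distance between the precision matrices. ∎

Taking $h=\lfloor s/90\rfloor$ gives the following.

**Corollary 1.** *Let $M\ge2$, $d'\ge2$, $\varepsilon\le\varepsilon_0$ and $90\le s\le p$. With $c$ depending only on $M$,*
$$(1/\varepsilon)^{2^{s/90-5}}\le n^*\le p\,(c/\varepsilon)^{2^{s+1}}.$$
*In particular, for fixed $\varepsilon$ and $M$ and for $s\le p\le2^{2^s}$, we have $\log\log n^*=\Theta(s)$ as $s\to\infty$.*

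**Remark 1.** By Theorem 2(a), the doubly exponential cost lies entirely in orientation. By Theorem 2(c), in-degree two is the smallest at which it occurs. The lower bound extends to every larger class, such as pairs with both insertions and deletions. Appendix B compares it with earlier guarantees.

## 4 Conclusion

For nested Gaussian SEMs with shared noise variances, visibility of each changed edge in every marginal identifies the difference DAG. Yet learning it can take a number of samples doubly exponential in the number of changes, even for sparse, well-conditioned models with a fixed margin. A polynomial guarantee therefore needs a further assumption, such as a margin that concerns orientation itself.

Three questions remain open: the best constant multiplying $s$ in Corollary 1, the dependence on $p$ for fixed $s$, and whether polynomially many samples suffice when $d'=1$.

# Supplementary Material

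## A Detailed proofs

Until the proof of Theorem 3, constants depend only on $M$. For matrices, $O(\cdot)$ refers to the operator norm. By (1), $\|C^{\pm1}\|\le\sqrt M$ and $\|T^{\pm1}\|\le M$.

### Proof of Lemma 1

Let $\xi=\|T-T'\|$. Since $\|\Delta^S_\Omega\|\le2M$, we may assume that $\xi$ is below a small constant. Put
$$A_k=\{l:\ l\preceq k \text{ and } l\preceq' k\},\qquad S=A_i\cup A_j.$$
If $m\notin A_k$, then either $m\succ k$ and $T_{A_k,m}=0$, or $m\succ'k$ and $T'_{A_k,m}=0$. Thus the nonzero columns of $T_{A_k,A_k^c}$ form a submatrix of $T-T'$. Hence $\|T_{A_k,A_k^c}\|\le\xi$ and $\|T_{S,S^c}\|\le2\xi$.

By (1), $T_{SS}\Sigma^{(2)}_{SS}T_{SS}^\top=\Sigma^{(1)}_{SS}+O(\xi)$. Inverting gives
$$\Omega^{(2,S)}=T_{SS}^\top\Omega^{(1,S)}T_{SS}+O(\xi).$$
Triangularity gives $T_{A_i,i}=e_i$, and $i\notin A_j$ gives $\|T_{A_j,i}\|\le\xi$. So $\|T_{SS}e_i-e_i\|\le\xi$. The same holds for $j$, because $j\notin A_i$. The $(i,j)$ entry of the display now proves the lemma. ∎

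### Proof of Theorem 1

We show that the loop maintains
$$T_{S,S^c}=0,\qquad \omega_j=K_{S,j}^\top\,\Omega^{(1,S)}K_{S,j}\quad(j\in S).$$
This holds initially by (2). While it holds, $\omega_k=0$ is equivalent to $K_{S,k}=0$. The $\prec$-last node of $S$ has this property, so the loop can continue. Removing any such $k$ preserves $T_{S,S^c}=0$.

By (1), $\Omega^{(2,S)}=T_{SS}^\top\Omega^{(1,S)}T_{SS}$. Since $T_{SS}e_k=e_k$, we obtain $(\Delta^S_\Omega)_{kj}=e_k^\top\Omega^{(1,S)}K_{S,j}$. For every vector $a$, the Schur complement formula gives
$$a^\top\Omega^{(1,S)}a-\frac{(e_k^\top\Omega^{(1,S)}a)^2}{\Omega^{(1,S)}_{kk}}=a_{S\setminus k}^\top\,\Omega^{(1,S\setminus k)}a_{S\setminus k}.$$
Taking $a=K_{S,j}$ shows that the update preserves the formula for $\omega_j$.

Therefore $T$ is unit lower triangular in the order of the list. By Lemma 1 with $T'=T$, and by Assumption 1, the list reverses no edge of $\Delta$. The skeleton is correct by (3). ∎

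### Proof of Lemma 2

**(a)** Let $J$ index the nonzero columns of $N$, so that $|J|\le s$. By (2), (3) and Assumption 1, $(\Delta_\Omega)_{jj}\ge\varepsilon^2/M$ for $j\in J$, and $(\Delta_\Omega)_{jj}=0$ otherwise. The same holds for the second pair. Hence $J=J'$.

By (1), the matrix $A=CT'(CT)^{-1}$ satisfies $A^\top A=I+O(\zeta)$. Its polar decomposition gives an orthogonal $Q$ with $A=Q+O(\zeta)$. Let $E=I-Q$. Then
$$ECT=C(T-T')+O(\zeta),\qquad \|Ex\|^2=2\langle x,Ex\rangle\ \text{ for all }x. \tag{4}$$
Applying (2) to both pairs gives
$$\langle Ce_j,ECTe_j\rangle=\big(\Omega^{(1)}(K-K')\big)_{jj}+O(\zeta)=O(\zeta). \tag{5}$$

List $J$ as $j_1\succ j_2\succ\cdots$. Let $P_r$ be the coordinate projection onto $J^c\cup\{j_1,\dots,j_r\}$, and put $\alpha_r=\zeta+\|ECP_r\|$. Since $TP_0=T'P_0=P_0$, equation (4) gives $\alpha_0=O(\zeta)$.

For $j=j_{r+1}$, the vector $Ke_j$ is supported on nodes after $j$, so $Ke_j=P_rKe_j$. By (4) and (5),
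$$\|ECe_j\|^2=2\langle Ce_j,ECTe_j\rangle-2\langle Ce_j,ECP_rKe_j\rangle=O(\alpha_r).$$
As $\alpha_r=O(1)$, it follows that $\alpha_{r+1}\le c_1\sqrt{\alpha_r}$ for a constant $c_1\ge1$. By induction, $\alpha_r\le c_1^2\alpha_0^{2^{-r}}$. At $r=|J|$ this gives $\|EC\|=O(\zeta^{2^{-s}})$, and (4) completes the proof.

**(b)** Each row of $N$ has at most one nonzero entry, so $N^\top N$ is diagonal. By (2), it equals the diagonal part $\operatorname{Diag}(\Delta_\Omega)$. Hence, for real $t$,
$$(C+tN)^\top(C+tN)=\Omega^{(1)}+t\Delta_\Omega+(t^2-t)\operatorname{Diag}(\Delta_\Omega).$$
For $|t|\le t_0$, the right sides for the two pairs differ by at most $7\zeta t_0^2$.

The matrix $K$ is nilpotent of rank at most $s$, so $K^{s+1}=0$. Also $\|K\|\le2M$. Thus $(C+tN)^{-1}=\sum_{k=0}^s(-tK)^kC^{-1}$ has norm at most $2\sqrt M(2Mt_0)^s$ on $[-t_0,t_0]$.

Consequently $A(t)=(C'+tN')(C+tN)^{-1}$ is a polynomial of degree at most $s+1$, and on this interval
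$$\|A(t)\|^2\le1+28M\zeta t_0^2(2Mt_0)^{2s}\le4.$$
Bernstein's inequality states that a real polynomial $f$ of degree $m$ satisfies $|f'(0)|\le(m/t_0)\max_{|t|\le t_0}|f(t)|$. Apply it to $x^\top A(t)y$ for unit vectors $x,y$. The derivative of $A$ at zero is $C'(K'-K)C^{-1}$, which therefore has norm at most $2(s+1)/t_0$. The claim follows. ∎

### Proof of Theorem 2

Suppose that two pairs in $\mathcal P$ have precision matrices within $\zeta$ of each other. Then $\|\Delta^S_\Omega-\Delta'^S_\Omega\|=O(\zeta)$ for all $S$. By (3) and Assumption 1, the skeletons agree once $\zeta\le\varepsilon/c_2$, for a large constant $c_2$.

If a common edge has opposite directions, Lemma 1 gives $\varepsilon=O(\|T-T'\|)$. For large $c_2$, Lemma 2(a) excludes this when $\zeta=(\varepsilon/c_2)^{2^s}$. If $d'=1$, take $t_0$ to be a large constant multiple of $s/\varepsilon$. Lemma 2(b) then excludes it when $\zeta=(\varepsilon/(c_2s))^{2s+2}$.

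For $n\ge\ell$, both sample covariance matrices have operator norm error $O(\sqrt{\ell/n})$ with probability at least $1-\delta$ [10, Theorem 4.6.1]. So $O(\ell/\zeta^2)$ samples give error at most $\zeta/(2M^2)$. Return the difference DAG of any pair in $\mathcal P$ whose covariances are within this distance of the sample covariances. The true pair qualifies, and every qualifying pair has precision matrices within $\zeta$ of the true ones. The three values of $\zeta$ give (a), (b) and (c). ∎

### Proof of Theorem 3

From now on all constants are absolute. In particular, they do not depend on $h$. Set
$$\eta=(2\varepsilon)^{1/12},\qquad \theta=\eta^6,\qquad b=\eta^7,\qquad \phi_t=\eta^{9+2^{t-1}}\quad(1\le t\le h).$$
We take $\varepsilon_0$ small enough for the estimates below. The parameters satisfy
$$\theta^3/\phi_1=\eta^8,\qquad \phi_{t-1}^2/(\eta\,\phi_t)=\eta^8\quad(t\ge2). \tag{6}$$

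A *system* consists of an ordered set of nodes, a lower triangular matrix $C$ with positive diagonal, and a strictly lower triangular matrix $N$. It defines a pair with $D_{ii}=C_{ii}^{-2}$. We identify each node with its variable.

Let $\tau=\kappa-1\in\{0,1\}$ and $\sigma=2\tau-1$. We use the following terms.

- The *row* of node $i$ is the linear form $r_i=((C+\tau N)x)_i$.
- The *form* of the system is $q_\tau=\sum_ir_i^2=x^\top\Omega^{(\kappa)}x$.
- Row $i$ is *nested* if $C_{ij}N_{ij}=0$ for all $j$.
- The *defect* of column $j$ is $\sum_iC_{ij}N_{ij}$.

We first build systems $H$ and $H'$ with zero defects and almost equal forms. Steps 2–4 then enlarge them without changing the difference of their forms.

**Step 1: repeated squaring.** Level $0$ has the nodes $u=u_0$, $v=v_0$, $w$ and $w'$. For $1\le t\le h$, level $t$ has the nodes $u_t$ and $v_t$. The orders are
$$H:\ u,w,v,w',u_1,v_1,\dots,u_h,v_h;\qquad H':\ v,w',u,w,v_1,u_1,\dots,v_h,u_h.$$
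With $a=\sqrt{1+\theta^2}$, the rows of level $0$ in $H$ are
$$\begin{aligned}
r_u&=\sqrt{1-\theta^4}\,u, & r_w&=w/a+a\theta u,\\
r_v&=av+\theta w/a+2\tau a\theta^2u,\qquad & r_{w'}&=w'+\theta u+(\theta+2\tau\theta^3)v.
\end{aligned}$$
The rows of level $0$ in $H'$ are obtained by exchanging $u\leftrightarrow v$ and $w\leftrightarrow w'$. We call the first three nodes of each system its *top nodes*. Their rows are nested and will never be modified.

Expanding, with $\tau^2=\tau$, shows that the four squares sum to
$$u^2+v^2+2\sigma\theta^2uv+\big(w+\theta v+(\theta+2\tau\theta^3)u\big)^2+\big(w'+\theta u+(\theta+2\tau\theta^3)v\big)^2.$$
This is invariant under the exchange, so level $0$ contributes equally to both forms. Its only contribution to a defect is $2\theta^4$, in column $v$ for $H$ and in column $u$ for $H'$.

Write $\mathbf x_t=(u_t,v_t)^\top$ and
$$Q(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$
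For $1\le t<h$, define the rows of $(u_t,v_t)$ by
$$\begin{aligned}
H:&\quad\begin{pmatrix}\cos\phi_t&0\\ \sigma\sin\phi_t&1\end{pmatrix}\mathbf x_t+Y_{t,\tau}\mathbf x_{t-1},\\
H':&\quad\begin{pmatrix}1&\sigma\sin\phi_t\\0&\cos\phi_t\end{pmatrix}\mathbf x_t+Q(\sigma\phi_t)Y_{t,\tau}\mathbf x_{t-1},
\end{aligned}$$
where the $2\times2$ matrices $Y_{t,\tau}$ are chosen below. The second vector is $Q(\sigma\phi_t)$ times the first, so their squared norms agree. The block multiplying $\mathbf x_t$ contributes the defect $-2\sin^2\phi_t$, in column $u_t$ for $H$ and in column $v_t$ for $H'$.

At the last level, use the rows
$$H:\ \mathbf x_h+Y_{h,\tau}\mathbf x_{h-1},\qquad H':\ \mathbf x_h+Q(2\tau\phi_h)Y_{h,\tau}\mathbf x_{h-1}.$$

To cancel the defects, level $t$ must contribute amounts $f$ in $H$ and $f'$ in $H'$ to the columns $u_{t-1}$ and $v_{t-1}$, as follows.

| Column | $f$ | $f'$ |
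|---|---|---|
| $u_0$ | $0$ | $-2\theta^4$ |
| $v_0$ | $-2\theta^4$ | $0$ |
| $u_{t-1}$, $t\ge2$ | $2\sin^2\phi_{t-1}$ | $0$ |
| $v_{t-1}$, $t\ge2$ | $0$ | $2\sin^2\phi_{t-1}$ |

Put $\alpha=\theta$ if $t=1$, and $\alpha=\eta$ otherwise. Let the corresponding column of $Y_{t,\tau}$ be $y_\tau$, where
$$y_0=\begin{pmatrix}\alpha\\0\end{pmatrix},\qquad
y_1=\begin{pmatrix}\alpha+f/\alpha\\[2pt] \alpha\tan\phi_t+\dfrac{f'-f\cos2\phi_t}{\alpha\sin2\phi_t}\end{pmatrix}.$$
The contribution in $H$ is $\langle y_0,y_1\rangle-\alpha^2=f$. The contribution in $H'$, including when $t=h$, is $\langle y_0,Q(2\phi_t)y_1\rangle-\alpha^2$. This equals $f'$, because $\tan\phi\sin2\phi=1-\cos2\phi$. So every column of both systems has defect zero.

By (6), $\|y_1-y_0\|=O(\eta^8)$. Hence all entries of $N$ and $N'$ are $O(\eta^8)$. The two forms differ only at the last level:
$$q'_0=q_0,\qquad q'_1-q_1=2\,\mathbf x_h^\top\big(Q(2\phi_h)-I\big)Y_{h,1}\mathbf x_{h-1}. \tag{7}$$

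Both systems have the following property, which we will maintain.

**(P)** Each row and column of $C$ and $N$ has $O(1)$ nonzero entries. The entries of $N$ are $O(b)$. The entries of $C-I$ are $O(\eta)$, and those in the rows and columns of $u$ and $v$ are $O(\theta)$.

**Step 2: orthogonal changes.** In $H$, write $N=N_\star+N_\circ$, where $N_\star=2a\theta^2e_ve_u^\top$. Only the $2h$ columns $u_t,v_t$ with $t<h$ can be nonzero in $N_\circ$. A column of level $t$ is supported on levels $t$ and $t+1$. So at most $5h$ pairs $\{j,l\}$ of distinct columns have inner product $\gamma=\langle N_\circ e_j,N_\circ e_l\rangle\neq0$.

For each such pair, create a node $y$ with the row
$$y+\tau\sqrt{|\gamma|}\,\big(x_j-\operatorname{sgn}(\gamma)\,x_l\big).$$
This row adds $-\gamma$ to the inner product of columns $j$ and $l$. Create a second family of rows from $H'$ in the same way. Insert both families into both systems, placing each node directly after the later of the levels of $j$ and $l$.

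The new rows are nested, and $\sqrt{|\gamma|}=O(\eta^8)$. So the zero defects, (7) and (P) persist. Each level receives $O(1)$ new nodes, so the matrices have bounded bandwidth.

In the enlarged $H$, write $N_\circ=\sum_mn_mg_m^\top$, with terms of two kinds.

- For each of the $2h$ columns $j$, let $g_m=e_j$. Let $n_m$ be column $j$ of $N_\circ$, with its entries in the second family of rows set to zero.
- For each row $y$ of the second family, let $g_m=e_j-\operatorname{sgn}(\gamma)e_l$ and $n_m=\sqrt{|\gamma|}\,e_y$.

There are at most $7h$ terms, and the $g_m$ have at most $12h$ nonzero entries in total. The decomposition has three properties.

1. The $n_m$ are pairwise orthogonal, have norm $O(\eta^8)$, and vanish on the top nodes.
2. Each $n_m$ is supported on an interval of bounded length that comes after $\operatorname{supp}g_m$.
3. We have $n_m^\top Ce_j=0$ whenever $j\in\operatorname{supp}g_m$.

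For terms of the first kind, property 3 says that column $j$ has defect zero. For terms of the second kind, it follows from $e_y^\top C=e_y^\top$. The system $H'$ has the same kind of decomposition, with the two families exchanged.

**Step 3: making every row nested.** Let $\Lambda$ have columns $n_m/b$, and let $G$ have rows $b\,g_m^\top$. Then $N_\circ=\Lambda G$ and $\|\Lambda\|=O(\eta)$, and $W=I-\Lambda^\top\Lambda$ is diagonal. Let $R$ be lower triangular with positive diagonal and
$$R^\top R=(I-\Lambda\Lambda^\top)^{-1}=I+\Lambda W^{-1}\Lambda^\top.$$
The right side has bounded bandwidth, and it agrees with $I$ in the rows and columns of the top nodes. Its triangular factor $R$ inherits both properties.

The singular values of $R$ lie in $[1,1+O(\eta^2)]$. So do its column norms, and so do its diagonal entries, which are its eigenvalues. Hence all entries of $R-I$ are $O(\eta)$.

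For all vectors $r$ and $\mu$,
$$\|R(r-\Lambda\mu)\|^2+\|\mu\|^2=\|r\|^2+\|W^{-1/2}(\mu-\Lambda^\top r)\|^2. \tag{8}$$
Indeed, by the two Schur complement formulas, both sides equal the quadratic form of $\begin{pmatrix}I&\Lambda\\ \Lambda^\top&I\end{pmatrix}^{-1}$ at $(r,\mu)$.

Introduce a node $z_m$ for each $m$, and substitute $r=(C+\tau N)x$ and $\mu=z+\tau Gx$. By property 1, $RN_\star=N_\star$ and $\Lambda^\top N_\star=0$. So the left side of (8) is the sum of squares of the rows
$$R(Cx-\Lambda z)+\tau N_\star x,\qquad z+\tau Gx. \tag{9}$$
The right side is $q_\tau$ plus the sum of squares of the rows
$$W^{-1/2}(z-\Lambda^\top Cx)+\tau W^{1/2}Gx. \tag{10}$$

Place $z_m$ directly after the last node of $\operatorname{supp}g_m$. By property 2, the rows (9) then form a system, and they are all nested. The rows (10) are nested by property 3. Each of them involves just one node $z_m$, so they can be appended to any system on the old nodes.

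Carry out the same construction for $H'$, with new nodes $z'_m$. Replace $H$ by its rows (9), followed by the rows (10) obtained from $H'$. Replace $H'$ symmetrically. Both forms increase by the same two sums of squares, so (7) persists.

Property (P) also persists. Sparsity follows from bounded bandwidth, and the entry bounds follow from those for $R$ and $\Lambda$. For $k\in\{u,v\}$, row $k$ is unchanged, and column $k$ is controlled by
$$RCe_k=e_k+R(C-I)e_k,\qquad \Lambda^\top Ce_k=\Lambda^\top(C-I)e_k.$$

Both systems are now nested. In both, the changed edges include $j\to z_m$ for $j\in\operatorname{supp}g_m$, and $j\to z'_m$ for $j\in\operatorname{supp}g'_m$. These have coefficients of magnitude at least $b/2$. The only other changed edge is $u\to v$ in $H$ and $v\to u$ in $H'$. There are at most $4+2h+10h+14h\le30h$ nodes and at most $24h+1$ changed edges.

**Step 4: making every edge strong.** Some unchanged edges may still have tiny weights. For each row $r_i$ of $H$ other than those of its top nodes, introduce a node $\tilde x$ and put
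$$\mu=\tilde x+\theta\sum_{j\ne i}\operatorname{sgn}(C_{ij})\,x_j+\tau(Nx)_i,$$
where $\operatorname{sgn}(0)=0$. The scalar case of (8) reads
$$\frac{(r_i+\eta\mu)^2}{1-\eta^2}+\mu^2=r_i^2+\frac{(\mu+\eta r_i)^2}{1-\eta^2}.$$
In $H$, insert $\tilde x$ just before $i$ with row $\mu$, and replace $r_i$ by $(r_i+\eta\mu)/\sqrt{1-\eta^2}$. In $H'$, append $\tilde x$ with row $(\mu+\eta r_i)/\sqrt{1-\eta^2}$. Do the same with $H$ and $H'$ exchanged. Only the rows present at the end of Step 3 are processed.

Again both forms increase equally, so (7) persists. Nesting and (P) persist as well, since $i\notin\{u,v\}$. The coefficients that are added together have equal signs. So every nonzero off-diagonal coefficient now has magnitude at least $b/2$, except the coefficient $2a\theta^2=4a\varepsilon$ of the edge between $u$ and $v$.

In both systems, the changed parents of $\tilde x$ are those of $i$. Thus the difference DAGs have in-degree at most two, and (c) holds. There are at most $90h$ nodes and at most $72h+1\le90h$ changed edges. Add isolated nodes of unit variance to reach $p$ nodes.

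By (P), $\|C+\tau N-I\|=O(\eta)$. So all covariance matrices are $I+O(\eta)$, and their eigenvalues lie in $[1/2,2]$. The edge weights are $-(C+\tau N)_{ij}/C_{ii}$. This proves (a).

**Step 5: the margin.** Consider either system. Put $\rho_i=\theta$ for $i\in\{u,v\}$, and $\rho_i=\eta$ otherwise. By (P), $\|N\|=O(b)$, and row $i$ and column $i$ of $C+\tau N-I$ have norm $O(\rho_i)$. Therefore
$$\|(\Omega^{(\kappa)}-I)e_i\|=O(\rho_i),\qquad \|\Delta_\Omega\|=O(b).$$
Let $j\to i$ be a changed edge. Since $\Delta_\Omega=N^\top(C+N)+C^\top N$ and $N_{ji}=0$,
$$(\Delta_\Omega)_{ij}=N_{ij}+O\big(b(\rho_i+\rho_j)\big).$$
For $S\ni i,j$ and $U=S^c$,
$$\Omega^{(\kappa,S)}_{ij}=\Omega^{(\kappa)}_{ij}-\Omega^{(\kappa)}_{iU}\big(\Omega^{(\kappa)}_{UU}\big)^{-1}\Omega^{(\kappa)}_{Uj}.$$
The three factors of the last term have norms $O(\rho_i)$, $O(1)$ and $O(\rho_j)$. Each changes by $O(b)$ between the two SEMs. Hence, uniformly in $S$,
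$$(\Delta^S_\Omega)_{ij}=N_{ij}+O\big(b(\rho_i+\rho_j)\big).$$

For the edge between $u$ and $v$, we have $|N_{ij}|\ge2\eta^{12}$ and the error is $O(\eta^{13})$. For the other changed edges, $|N_{ij}|\ge\eta^7/2$ and the error is $O(\eta^8)$. In all cases $(\Delta^S_\Omega)_{ij}=N_{ij}(1+O(\eta))$ and $|N_{ij}|\ge4\varepsilon$. So Assumption 1 holds, and both pairs lie in $\mathcal P(p,s,2,\varepsilon,2)$.

The partial correlation given $S\setminus\{i,j\}$ is
$$-\Omega^{(\kappa,S)}_{ij}\Big/\sqrt{\Omega^{(\kappa,S)}_{ii}\Omega^{(\kappa,S)}_{jj}}.$$
Its numerator is $O(\rho_i)$. Its denominator is $1+O(\eta)$ and changes by $O(b)$. So the partial correlation changes by $-N_{ij}(1+O(\eta))$, which proves (b).

**Step 6: indistinguishability.** By (7), $\Omega^{(1)}=\Omega'^{(1)}$ and $\|\Omega^{(2)}-\Omega'^{(2)}\|_F=O(\phi_h)$. The divergence between the second SEMs is $\frac12\sum_k(\lambda_k-1-\log\lambda_k)$, where the $\lambda_k\in[1/4,4]$ are the eigenvalues of $\Sigma^{(2)}\Omega'^{(2)}$. It is therefore
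$$O\big(\|\Omega^{(2)}-\Omega'^{(2)}\|_F^2\big)=O\big(\eta^{18+2^h}\big),$$
which is at most $\eta^{2^h}/18$ for small $\varepsilon_0$. Since $\eta\le\varepsilon^{1/16}$ whenever $\varepsilon\le1/16$, this proves (d).

If $n_2\le(1/\varepsilon)^{2^{h-4}}$, the two laws of the full data have divergence at most $1/18$. By Pinsker's inequality, their total variation distance is at most $1/6$. The two error probabilities of any estimator then sum to at least $5/6$. ∎

## B Comparison with earlier guarantees

**Direct methods.** The pairs of Theorem 3 satisfy Assumption 3 of [5]. Its first condition holds because the noise variances are shared and every changed edge appears in $\Delta_\Omega$. Its second condition follows from Theorem 3(b).

On these pairs, $O(p/\varepsilon^2)$ samples estimate all the matrices $\Delta^S_\Omega$ to accuracy $\varepsilon$. So the exact recovery claim of [5, Theorem 2] does not hold as stated. It cannot be restored by changing the algorithm, even on the identifiable class $\mathcal P$.

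We do not impose the incoherence condition that [5] uses for its explicit bound. However, small off-diagonal covariances alone do not help. By Theorem 3(a), they can be made smaller than any fixed power of $1/p$ while $1/\varepsilon$ remains polynomial in $p$. Our result does not conflict with the guarantees of [1, 6, 11], which rest on other assumptions.

**Indirect methods.** Suppose that the noise variances are equal *across nodes*. Then a well-conditioned DAG of bounded degree, with weights of magnitude at least $\varepsilon$, can be learned from $\mathrm{poly}(1/\varepsilon)\log p$ samples [3, 4]. Learning both DAGs of a nested pair then gives $\Delta$.

The pairs of Theorem 3 meet all these conditions except equality across nodes. Their noise variances are $1+O(\varepsilon^{1/12})$ and are equal only *across the two conditions*. For fixed small $\varepsilon$ and $s=p$, this change of assumption raises the sample complexity from $O(\log p)$ to $2^{2^{\Theta(p)}}$.
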